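\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\erdp}{\epsilon_{\mathrm{RDP}}}
\newcommand{\edp}{\epsilon_{\mathrm{DP}}}
\newcommand{\loss}{\mathrm{Loss}}

\title{R\'enyi Privacy Filters and Odometers\\ from One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi Differential Privacy (RDP) accounts for a sequence of private
computations by adding up their budgets. Privacy filters and odometers extend
this accounting to analysts who pick each budget after seeing earlier answers.

The known proofs follow an expectation through the rounds of the interaction,
using nested integrals, a supermartingale, or a recursion on the remaining
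budget. L\'ecuyer's odometer theorem (2021) also uses a family of truncated
adversaries and a union bound over that family.

We prove both his filter theorem and his odometer theorem without these steps.
We read the RDP guarantee of each round as a pointwise inequality between three
densities, and multiply these inequalities as one does for pure differential
privacy. Each theorem then takes a single integration. The odometer bound comes
out sharper than the original, with no rounding of the spent budget and no
penalty for the index of the stopping filter.
\end{abstract}

\section{Introduction}

Differential Privacy (DP) limits what the result of a computation reveals about
any one record. Most uses of DP involve many computations, and an analyst will
often want to decide how much budget to spend on the next one after seeing the
last. Rogers et al.~\cite{rogers} introduced two models for this. A
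\emph{privacy filter} keeps the total cost below a limit set in advance. A
\emph{privacy odometer} sets no limit, and reports a bound on the privacy loss
of whatever was run.

L\'ecuyer~\cite{lecuyer} proves one theorem for each model under R\'enyi DP
(RDP). His Theorem~1, first obtained by Feldman and Zrnic~\cite{fz}, says that
summing adaptive RDP budgets gives a valid filter. His Theorem~2 builds an
odometer from a sequence of such filters. The difficulty in both is that the
budgets are random, so they cannot simply be pulled out of the integral that
defines the R\'enyi divergence. The simplest treatment we know of is the
supermartingale argument of~\cite{fz}.

Pure DP does not have this difficulty. Its guarantee holds outcome by outcome,
and along one fixed sequence of outcomes the budgets are just numbers. One
multiplies the guarantees of all rounds, and it does not matter how the budgets
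were chosen.

In this paper we show that the same proof works for RDP. Besides the two
neighboring worlds, we let the analyst interact with a \emph{tilted world},
which exists only in the analysis. RDP then becomes an outcome by outcome
guarantee, which we multiply over rounds (Lemma~\ref{lem:tilt}). Integrating
over all views gives the filter (Theorem~\ref{thm:filter}). Integrating over the
views with large privacy loss gives the odometer (Theorem~\ref{thm:odometer}).
These three short proofs are the whole argument, and they invoke no
composition, conversion, or concentration theorem. The remaining sections
discuss consequences, and two auxiliary statements of~\cite{lecuyer} that need
correcting.

\section{Privacy Background}

We need only the definitions, which we collect here.

\subsection{Differential Privacy}

Fix a symmetric neighboring relation on datasets. A mechanism $M$ is
$(\epsilon,\delta)$-DP~\cite{dwork} if
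$P(M(D)\in E)\le e^{\epsilon}P(M(D')\in E)+\delta$ for all neighbors $D,D'$ and
all events $E$. The case $\delta=0$ is pure DP. If $p$ and $q$ are the densities
of $M(D)$ and $M(D')$, the privacy loss of an outcome $x$ is $\log(p(x)/q(x))$.

\subsection{R\'enyi Differential Privacy}

The R\'enyi divergence of order $\alpha>1$ is
$D_\alpha(p\|q)=\frac{1}{\alpha-1}\log\int p^{\alpha}q^{1-\alpha}$. A mechanism
is $(\alpha,\epsilon)$-RDP~\cite{mironov} if $D_\alpha(p\|q)\le\epsilon$ for all
neighbors, that is, if
\begin{equation}\label{eq:rdp}
  \int p(x)^{\alpha}q(x)^{1-\alpha}\,dx\le e^{(\alpha-1)\epsilon}.
\end{equation}
By symmetry of the neighboring relation, this also holds with $p$ and $q$
exchanged.

\paragraph{Conventions.}
We write the proofs for positive densities, finite $\alpha$, and deterministic
adversaries. Appendix~\ref{app} gives the routine checks that none of these is
a restriction.

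\section{Privacy Filters}

We begin with the case of a total budget $\erdp\ge0$ fixed in advance.

\subsection{The Privacy Filter Setup}

Algorithm~\ref{alg} describes the interaction studied in~\cite{rogers,lecuyer}.
An adversary $A$ makes $k$ queries in a world $b\in\{0,1\}$ that it does not
know.

\begin{algorithm}[ht]
\caption{Interaction of $A$ with world $b$, under the limit $\erdp$}
\label{alg}
\begin{algorithmic}
\FOR{$i=1,\dots,k$}
  \STATE From $v_{<i}=(v_1,\dots,v_{i-1})$, $A$ picks neighbors $D_i^0,D_i^1$, a
  budget $\epsilon_i\in[0,\infty)$, and an $(\alpha,\epsilon_i)$-RDP mechanism
  $M_i$.
  \IF{$\epsilon_1+\dots+\epsilon_i>\erdp$}
    \STATE Refuse the query: reset $\epsilon_i$ to $0$ and $M_i$ to the constant
    $\perp$.
  \ENDIF
  \STATE Send $v_i\sim M_i(D_i^b)$ to $A$.
\ENDFOR
\STATE Output the view $v=(v_1,\dots,v_k)$.
\end{algorithmic}
\end{algorithm}

Let $V_i^b(v_i\mid v_{<i})$ be the density of the $i$th answer in world $b$, and
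let $\epsilon_i(v_{<i})$ be the budget charged for it, after any reset. The
density of the view, its privacy loss, and the budget spent on it are
\[
  V^b(v)=\prod_{i=1}^k V_i^b(v_i\mid v_{<i}),\qquad
  \loss(v)=\log\frac{V^0(v)}{V^1(v)},\qquad
  S(v)=\sum_{i=1}^k\epsilon_i(v_{<i}).
\]
The filter guarantees $S(v)\le\erdp$ for every $v$. We also allow
$\erdp=\infty$, in which case no query is refused.

\subsection{R\'enyi Differential Privacy Analysis}

The following inequality is the only place where we compose over rounds.

\begin{lemma}[Tilted World]\label{lem:tilt}
For each $b\in\{0,1\}$ there is a probability density $W^b$ on views such that,
for every $v$,
\begin{equation}\label{eq:tilt}
  V^b(v)^{\alpha}\,V^{1-b}(v)^{1-\alpha}\le e^{(\alpha-1)S(v)}\,W^b(v).
\end{equation}
\end{lemma}

\begin{proof}
Given $v_{<i}$, let $W_i^b(\cdot\mid v_{<i})$ be the probability density
proportional to $(V_i^b)^{\alpha}(V_i^{1-b})^{1-\alpha}$.
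Equation~\eqref{eq:rdp} bounds the normalizing constant, so that pointwise
\[
  (V_i^b)^{\alpha}(V_i^{1-b})^{1-\alpha}\le e^{(\alpha-1)\epsilon_i}\,W_i^b .
\]
Multiply over $i$. The product $W^b=\prod_i W_i^b$ is the density of the view
when each answer is drawn from $W_i^b$.
\end{proof}

\begin{theorem}[RDP Filter; Theorem~1 of~\cite{lecuyer}]\label{thm:filter}
For every adversary, Algorithm~\ref{alg} satisfies
$D_\alpha(V^b\|V^{1-b})\le\erdp$ for both values of $b$.
\end{theorem}

\begin{proof}
Use $S(v)\le\erdp$ in~\eqref{eq:tilt} and integrate over $v$. The left side
gives $e^{(\alpha-1)D_\alpha(V^b\|V^{1-b})}$, and the right side gives
$e^{(\alpha-1)\erdp}$.
\end{proof}

For comparison, the proof in~\cite{lecuyer} bounds $k$ nested integrals from the
inside out, tracking which answers the unspent budget depends on. The proof
in~\cite{fz} introduces a filtration and a discounted power of the likelihood
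ratio, checks by a conditional expectation computation that this process is a
supermartingale, and iterates expectations. We carry no estimate from one round
to the next. Our only fact about sequences is that a product of conditional
densities is the density of the resulting view, which each of these proofs
already needs in order to write down $V^b$.

\subsection{Composing Over the R\'enyi Curve}\label{sec:filter-curve}

Theorem~\ref{thm:filter} concerns one order $\alpha$, fixed in advance.
Corollary~1 of~\cite{lecuyer} considers a set $\Lambda$ of orders with limits
$\erdp(\alpha)$, and a filter that accepts a query whenever some order stays
within its limit. It asserts that $D_\alpha(V^0\|V^1)\le\erdp(\alpha)$ for some
$\alpha\in\Lambda$. We do not reprove this, because it fails when the surviving
order depends on the view.

To see this, let the dataset be the bit $b$. With probability $1-\eta$ the
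mechanism $R_{\eta,t}$ outputs $\perp$. Otherwise it outputs $b$ or $1-b$, with
odds $e^t:1$, where $t>0$. In either direction its divergence satisfies
\begin{equation}\label{eq:rr}
  e^{(\alpha-1)D_\alpha}
  =1-\eta+\eta\,\frac{e^{\alpha t}+e^{-(\alpha-1)t}}{1+e^t}
  \in\Big[\tfrac{\eta}{2}e^{(\alpha-1)t},\;1-\eta+\eta e^{(\alpha-1)t}\Big].
\end{equation}
Take $\Lambda=\{2,3\}$, $\erdp(2)=1$ and $\erdp(3)=3$. The first query is a fair
coin, at no cost. On heads, $A$ asks for $R_{e^{-8},8}$, which is accepted since
its $D_2$ is at most $\log2$. On tails, $A$ asks for $R_{1,3}$, which is
accepted since its $D_3$ is at most $3$. For the whole view,
$e^{(\alpha-1)D_\alpha}$ is the average of its values on the two branches. Tails
gives $e^{D_2}\ge e^3/4>e$, and heads gives $e^{2D_3}\ge e^8/4>e^6$, so both
limits are exceeded. Section~\ref{sec:odometer-curve} gives a valid guarantee
for this filter.

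\section{Privacy Odometers}

We now remove the limit, and bound the privacy loss in terms of the budget that
was actually spent.

\subsection{The Privacy Odometer Setup}

The interaction is Algorithm~\ref{alg} with $\erdp=\infty$. The adversary can
stop early by asking for $\perp$, at no cost, in all remaining rounds. The
odometer of~\cite{lecuyer} fixes a sequence of levels
$\erdp^1,\erdp^2,\dots$, and outputs along with the view the least $f\ge1$ such
that $S(v)\le\erdp^f$. Its bound on the privacy loss is
\begin{equation}\label{eq:old}
  \erdp^f+\frac{\log(2f^2/\delta)}{\alpha-1},
\end{equation}
which we read as $\infty$ if there is no such $f$.

\subsection{$(\epsilon,\delta)$-DP Implications}

Lemma~\ref{lem:tilt} already allows $S(v)$ to vary with $v$, so we can apply it
directly.

\begin{theorem}[DP Odometer; contains Theorem~2 of~\cite{lecuyer}]
\label{thm:odometer}
Let $\delta\in(0,1)$ and $c(v)=S(v)+\frac{\log(2/\delta)}{\alpha-1}$. For every
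adversary and every event $E$,
\[
  P_{v\sim V^0}\big(|\loss(v)|>c(v)\big)\le\delta
  \qquad\text{and}\qquad
  \int_E V^0(v)\,dv\le\int_E e^{c(v)}V^1(v)\,dv+\delta .
\]
In particular, both statements hold with~\eqref{eq:old} in place of $c(v)$.
\end{theorem}

\begin{proof}
Let $W=(W^0+W^1)/2$. Suppose that $|\loss(v)|>c(v)$, and let $b$ be the world in
which $v$ has the larger density. Then~\eqref{eq:tilt} gives
\begin{equation}\label{eq:bad}
  V^0(v)\le V^b(v)\le e^{(\alpha-1)(S(v)-|\loss(v)|)}\,W^b(v)
  \le\tfrac{\delta}{2}\,W^b(v)\le\delta\,W(v).
\end{equation}
Integrating over these views proves the first statement. On all other views
$V^0(v)\le e^{c(v)}V^1(v)$, which proves the second. Finally, \eqref{eq:old} is
at least $c(v)$ because $\erdp^f\ge S(v)$ and $f\ge1$.
\end{proof}

The same holds with the two worlds exchanged. The second statement is the
$(\epsilon,\delta)$-DP inequality for an $\epsilon$ that depends on the outcome,
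in the form used by~\cite{ghazi}.

The proof in~\cite{lecuyer} truncates the adversary at each level, applies the
filter theorem to each truncation, matches the truncated and original privacy
losses, converts each RDP bound to a tail bound, and sums over levels. None of
these steps is needed above, and the levels play no role until the last
sentence.

The pointwise bound also covers all rounds at once, as the original definition
of an odometer~\cite{rogers} intends. Define $\loss(v_{\le i})$ and
$c(v_{\le i})$ as before, using the first $i$ rounds.

\begin{corollary}[Running Bound]\label{cor:running}
$P_{v\sim V^0}\big(\exists\, i\le k:\ |\loss(v_{\le i})|>c(v_{\le i})\big)
\le\delta$.
\end{corollary}

\begin{proof}
Let $E_i$ be the event that the bound first fails at round $i$, which depends
only on $v_{\le i}$. The densities $W_j^b$ do not depend on the number of
rounds, so~\eqref{eq:bad} for the first $i$ rounds gives
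$P_{V^0}(E_i)\le\delta P_W(E_i)$. Sum over these disjoint events.
\end{proof}

\subsection{Composing Over the R\'enyi Curve}\label{sec:odometer-curve}

Let $\Lambda$ be a finite set of orders, and let $S_\alpha(v)$ be the budget
spent at order $\alpha$. Apply Theorem~\ref{thm:odometer} at each order with
$\delta/|\Lambda|$. By a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:curve}
  |\loss(v)|\le\min_{\alpha\in\Lambda}
  \Big\{S_\alpha(v)+\frac{\log(2|\Lambda|/\delta)}{\alpha-1}\Big\}.
\end{equation}
This implies the corresponding bound in Section~4.4 of~\cite{lecuyer}.

It also shows that the filter of Section~\ref{sec:filter-curve} is
$(\edp,\delta)$-DP when its limits are
$\erdp(\alpha)=\edp-\frac{\log(2|\Lambda|/\delta)}{\alpha-1}$. Indeed, on each
view either no query was accepted and the loss is zero, or some order is within
its limit and the right side of~\eqref{eq:curve} is at most $\edp$.

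\subsection{Instantiating the Odometer}

There are no levels left to choose: the odometer stores one running sum per
order. The constant $2$ in $c(v)$ pays for the two tails of the loss, and no
smaller constant works for all orders, even for a single query.

To check this, fix $\delta\in(0,1)$ and $C\in(0,2)$. Choose $\eta$ slightly above
$\delta$ and $t$ slightly above $0$, so that $\eta e^t/(1+e^t)<\delta/C$. Let
$\epsilon$ be the order $\alpha$ divergence of $R_{\eta,t}$. By~\eqref{eq:rr},
$e^{(\alpha-1)(\epsilon-t)}\to\eta e^t/(1+e^t)$ as $\alpha\to\infty$. Hence
$\epsilon+\frac{\log(C/\delta)}{\alpha-1}<t$ for large $\alpha$, while
$|\loss|=t$ with probability $\eta>\delta$.

The case $C=1$ is the two-sided tail bound stated as Equation~(2)
in~\cite{lecuyer}, and used there to prove the odometer theorem. That bound is
valid for one tail at a time. Theorem~\ref{thm:odometer} shows that the odometer
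theorem nevertheless holds with its stated constants.

\section{Applications to DP Deep Learning}

The tilted world has a concrete meaning for noisy full-batch gradient descent.
In round $i$, this algorithm releases a sum of clipped gradients plus Gaussian
noise, whose scale $\sigma_i$ may depend on the past. Suppose world $0$ has one
more record than world $1$. Let $g_i$ be the clipped gradient of that record,
and $m_i$ the sum over the other records. Then
$V_i^0=\mathcal N(m_i+g_i,\sigma_i^2I)$ and
$V_i^1=\mathcal N(m_i,\sigma_i^2I)$, and completing the square gives
\[
  (V_i^0)^{\alpha}(V_i^1)^{1-\alpha}
  =\exp\Big((\alpha-1)\frac{\alpha\|g_i\|^2}{2\sigma_i^2}\Big)\,
  \mathcal N(m_i+\alpha g_i,\sigma_i^2I).
\]
Thus $W^0$ is the same training run with the extra record given weight $\alpha$.
The rules for adapting the noise and stopping early run unchanged in this world.
Whatever they do, they produce some probability distribution on views, and that
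is all our proofs use.

\section{Related Work}

Rogers et al.~\cite{rogers} defined filters and odometers, and showed that pure
DP budgets add up under full adaptivity. Mironov~\cite{mironov} introduced RDP
and proved its composition theorem for fixed budgets. The RDP filter is due to
Feldman and Zrnic~\cite{fz}, and the odometer theorem we reprove is due to
L\'ecuyer~\cite{lecuyer}. Whitehouse et al.~\cite{whitehouse} obtain more general
filters and time-uniform odometers from optional stopping and martingale
concentration. Regehr et al.~\cite{regehr} recover the RDP filter from a general
theory of residual budgets.

The closest earlier argument is that of~\cite[Theorem~3.1]{fz}. It establishes
\[
  \mathbb E_{v\sim V^1}\big[e^{\alpha\loss(v)-(\alpha-1)S(v)}\big]\le1,
\]
a property since named ex-post RDP by Ghazi et al.~\cite{ghazi} and R\"ais\"a et
al.~\cite[Theorem~4.5]{raisa}. The former also convert it to ex-post approximate
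DP. The sharper bounds of Theorem~\ref{thm:odometer} and
Corollary~\ref{cor:running} can be derived from the supermartingale
of~\cite{fz} too, by adding Markov's or Ville's inequality in each direction.
Our contribution is therefore the proof rather than the bounds. The two proofs
are related: under $V^1$, the likelihood ratio $W^0/V^1$ is a martingale that
dominates their supermartingale. Constructing $W^0$ directly is what removes the
need to verify a supermartingale property or to use any theorem about one.

Our ingredients are classical. The normalized density $p^{\alpha}q^{1-\alpha}$ is
a standard tool for R\'enyi divergences~\cite{erven}. A sequential analogue, the
geometric mean measure, appears in the theory of Hellinger
processes~\cite{dsv}. The correspondence between nonnegative martingales and
alternative distributions goes back to Ville~\cite{ville}.
Integrating~\eqref{eq:bad} is the argument behind the no-hypercompression
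inequality of coding theory~\cite{grunwald}. We are not aware of an earlier
proof of the RDP filter or odometer that proceeds through the pointwise
inequality~\eqref{eq:tilt}.

\section{Conclusion}

With one auxiliary density per round and direction, an RDP guarantee becomes a
pointwise inequality. Such inequalities multiply regardless of how the budgets
were chosen. The RDP filter and the odometer are then the same inequality,
integrated over two different sets of views.

\begin{thebibliography}{99}

\bibitem{dwork}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{dsv}
K.~Dzhaparidze, P.~Spreij, and E.~Valkeila.
Information processes for semimartingale experiments.
\emph{Annals of Probability}, 31(1):216--243, 2003.

\bibitem{erven}
T.~van Erven and P.~Harremo\"es.
R\'enyi divergence and Kullback--Leibler divergence.
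\emph{IEEE Transactions on Information Theory}, 60(7), 2014.

\bibitem{fz}
V.~Feldman and T.~Zrnic.
Individual privacy accounting via a R\'enyi filter.
\emph{NeurIPS}, 2021. arXiv:2008.11193.

\bibitem{ghazi}
B.~Ghazi, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, and C.~Zhang.
Private hyperparameter tuning with ex-post guarantee.
arXiv:2508.15183, 2025.

\bibitem{grunwald}
P.~Gr\"unwald.
\emph{The Minimum Description Length Principle}. MIT Press, 2007.

\bibitem{lecuyer}
M.~L\'ecuyer.
Practical privacy filters and odometers with R\'enyi differential privacy and
applications to differentially private deep learning.
arXiv:2103.01379, 2021.

\bibitem{mironov}
I.~Mironov.
R\'enyi differential privacy.
\emph{IEEE CSF}, 2017. arXiv:1702.07476.

\bibitem{raisa}
O.~R\"ais\"a, A.~Koskela, and A.~Honkela.
Accuracy-first R\'enyi differential privacy and post-processing immunity.
\emph{ICML}, 2026. arXiv:2509.22213.

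\bibitem{regehr}
M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer.
Privacy filters are captured by residues: a characterization of free natural
filters and the cost of adaptivity.
arXiv:2602.15815, 2026.

\bibitem{rogers}
R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan.
Privacy odometers and filters: pay-as-you-go composition.
\emph{NIPS}, 2016. arXiv:1605.08294.

\bibitem{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{whitehouse}
J.~Whitehouse, A.~Ramdas, R.~Rogers, and Z.~S.~Wu.
Fully adaptive composition in differential privacy.
\emph{ICML}, 2023. arXiv:2203.05481.

\end{thebibliography}

\appendix
\section{The Conventions Lose No Generality}\label{app}

\paragraph{Densities.}
As usual, answers lie in standard Borel spaces and the adversary's choices are
measurable. Given the past, the two laws of an answer have finite R\'enyi
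divergence in both directions, so they have the same null sets. Take the law in
world $0$ as the reference measure for that round. Both densities can then be
chosen positive, finite, and jointly measurable in the past and the answer, and
$dv$ denotes the law of the view in world $0$. The normalizing constants in
Lemma~\ref{lem:tilt} are positive, and finite by~\eqref{eq:rdp}.

\paragraph{Infinite order.}
For $\alpha=\infty$, RDP is pure DP and $1/(\alpha-1)$ is read as $0$. Summing
$|\log(V_i^0/V_i^1)|\le\epsilon_i$ over rounds gives $|\loss|\le S$ almost
surely, on every prefix. This implies both theorems and the corollary.

\paragraph{Randomized adversaries.}
Record the adversary's coins as the answer to an initial query of cost zero.
All the proofs then apply as written. The two theorems also hold if the coins
are left out of the output $T$. For the filter, let $T$ be the answers and
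$B=\erdp$. For the odometer, let $T$ be the answers together with $f$, and
$B=\erdp^f$. In both cases $B$ is a function of $T$ and $S\le B$,
so~\eqref{eq:tilt} gives
\[
  V^b\le\big(e^{B}\,V^{1-b}\big)^{1-1/\alpha}\,\big(W^b\big)^{1/\alpha}.
\]
Average both sides under the reference measure, conditionally on $T$. By
H\"older's inequality, the same bound holds for the three densities of $T$. This
is Lemma~\ref{lem:tilt} for $T$, with $B$ in place of $S$, and the proofs of both
theorems go through with that substitution.

\end{document}
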